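\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A Law-by-Law Minimax Analysis of the Truncated SVD under Independent Gaussian Scale Mixture Noise}
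\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to universal constants, the minimax risk of estimating a matrix of rank at most $r$ under any fixed, known noise law whose entries are independent, integrable Gaussian scale mixtures. The entries may have different distributions, so arbitrary variance profiles and heavy tails are allowed. For all dimensions, all ranks and all unitarily invariant norms, the minimax risk has the order of the expected norm of the best rank-$r$ approximation of the noise. Hence no estimator tailored to the law improves on the worst-case risk of the truncated singular value decomposition by more than a universal factor. The proof constructs a single prior that hides a signal at every scale of the noise spectrum. We give an explicit formula for the rate. We also extend the optimality to Schatten-$p$ balls with $1\le p\le2$ and Schatten-$q$ loss with $q\ge p$, provided that the radius exceeds a constant multiple of the noise level and the mean of the spectral norm of the noise is comparable to its median.
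\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\A$ be an unknown real $m$-by-$n$ matrix of rank at most $r$, and suppose that we observe
$$\B=\A+\Z.$$
Write $\M_{\max(r)}$ for a best rank-$r$ approximation of $\M$, obtained by truncating its singular value decomposition (SVD). The standard estimator of $\A$ is $\widehat\A=\B_{\max(r)}$. Luo, Han and Zhang \cite{LHZ} proved that in every Schatten-$q$ norm,
\begin{equation}\label{eq:LHZ}
\|\widehat\A-\A\|_q\le C_q\|\Z_{\max(r)}\|_q,\qquad C_q\le3 .
\end{equation}
They then asked whether the truncated SVD is an optimal estimator. They showed that it is rate-optimal against an adversary who chooses both $\A$ and $\Z$, subject to a bound on $\|\Z_{\max(r)}\|_q$.

Such an adversary can make the noise imitate the signal. In statistical applications the noise is instead drawn from one fixed law, whatever the signal, and an estimator can exploit that law. It can reweight noisy rows, whiten the data, or remove outliers. The relevant benchmark is therefore
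\begin{equation}\label{eq:risk}
\cR_r=\inf_{\check\A}\ \sup_{\rank(\A)\le r}\E\,\tn{\check\A(\A+\Z)-\A},
\end{equation}
where $\tn{\cdot}$ is a unitarily invariant norm and \emph{the law of $\Z$ is fixed and known}. We ask whether $\Z_{\max(r)}$ still measures the difficulty of the problem, one law at a time.

The literature treats particular laws or particular signals. For i.i.d.\ Gaussian noise, \cite{DG} studied the Frobenius minimax risk, and \cite{MW} developed minimax theory in general unitarily invariant norms. For i.i.d.\ non-Gaussian noise and incoherent signals, \cite{MRY} found the asymptotic spectral-norm risk and attained it using entrywise denoising. For heteroskedastic noise, several corrections to the SVD have been proposed \cite{ZCW,Leeb,Landa}, and asymptotic Bayes risks are known for block and separable variance profiles \cite{BR,ZM}. These works give good reason to expect the plain SVD to be suboptimal when the noise is very uneven or heavy-tailed.

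We show that, over the full class of low-rank matrices considered in \cite{LHZ}, it loses only a universal factor. Our noise model is
\begin{equation}\label{eq:model}
Z_{ij}=s_{ij}g_{ij},\qquad s_{ij}\ge0,\quad \E s_{ij}<\infty,\quad g_{ij}\sim N(0,1),\quad\text{all $s_{ij},g_{ij}$ independent.}
\end{equation}
Deterministic scales $s_{ij}$ give every Gaussian variance profile. Random scales give Laplace, logistic, sparse Gaussian and contaminated Gaussian entries, as well as Student and symmetric stable entries with finite mean. Each entry may have its own law.

\begin{Theorem}\label{th:main}
There is a universal constant $c>0$ with the following property. Suppose $\Z$ satisfies \eqref{eq:model}. Then for every $1\le r\le m\wedge n$ and every unitarily invariant norm,
\begin{equation}\label{eq:main}
c\,\E\tn{\Z_{\max(r)}}\ \le\ \cR_r\ \le\ \sup_{\rank(\A)\le r}\E\tn{\widehat\A-\A}\ \le\ 4\,\E\tn{\Z_{\max(r)}}.
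\end{equation}
Moreover, these quantities are within universal factors of $\Phi(\tau_1,\dots,\tau_r)$. Here $\Phi$ is the symmetric gauge function of the norm, and the numbers $\tau_k$ are computed from the tails and truncated variances of the entries by \eqref{eq:nu} and \eqref{eq:tau} below.
\end{Theorem}

The main content is the first inequality in \eqref{eq:main}. There is no supremum over noise laws, no logarithmic loss, and no restriction on the ratios of the variances. Both sides are unchanged by fixed rotations of the rows and columns. The inequalities therefore also hold for Gaussian noise with an arbitrary separable covariance.

The proof rests on Theorem \ref{th:hidden}, which we call the \emph{hidden signal bound}. Roughly, if the noise has $\kappa$ singular values above $t$ on average, then it conceals a signal of rank about $\kappa$ so well that the error of any estimator has order $\kappa$ singular values above $ct$. Two kinds of signals suffice: isolated spikes at random positions, and dense signals on prescribed rows or columns. Adding these signals over all scales gives one prior that works for all norms.

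We also need an upper bound on the singular values of $\Z$. The closest earlier result is the dimension-free estimate of Lata{\l}a, van Handel and Youssef \cite{LvHY} for full Schatten-$q$ norms with $q\ge2$, which builds on \cite{BvH}; see \cite{Two} for recent work on the spectral norm. For Gaussian noise and spectral loss, \eqref{eq:main} can be assembled from \cite{LvHY} and classical priors. General ranks and norms require control of all the Ky Fan norms at once, and we prove the version we need directly.

Section \ref{sec:proof} proves Theorem \ref{th:main}. Section \ref{sec:rates} simplifies the rate for $q\ge2$ and gives examples, two of which show that \eqref{eq:model} cannot simply be dropped. Section \ref{sec:approx} treats approximately low-rank matrices. Section \ref{sec:disc} discusses the scope of the results.

\subsection{Notation and Preliminaries}\label{sec:notation}

The letters $c,C$ denote positive universal constants, and $a\asymp b$ means $ca\le b\le Ca$. We write $a\wedge b=\min\{a,b\}$ and $\E[X;E]=\E[X\one_E]$. Estimators may be randomized and may have any rank. For a matrix, $\|\cdot\|_q$, $\|\cdot\|_F$ and $\|\cdot\|$ are the Schatten-$q$, Frobenius and spectral norms. For a vector, $\|\cdot\|$ is the Euclidean length. We have $\tn{\M}=\Phi(\sigma_1(\M),\sigma_2(\M),\dots)$, and short arguments of $\Phi$ are padded with zeros. Define
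$$N(\M,t)=\#\{i:\sigma_i(\M)>t\},\qquad \|\M\|_{(k)}=\sum_{i\le k}\sigma_i(\M)=\int_0^\infty k\wedge N(\M,t)\,dt .$$

A \emph{line} is a row or a column, and to \emph{delete} a line is to replace it by zeros. A position $e=(i,j)$ is \emph{covered} by a set $S$ of lines if it lies on one of them. We write $U(S)$ for the set of uncovered positions. We use three standard facts \cite{Bhatia}.
\begin{itemize}
\item[(F1)] Deleting a line lowers $N(\M,t)$ by $0$ or $1$.
\item[(F2)] $N(\X+\Y,s+t)\le N(\X,s)+N(\Y,t)$.
\item[(F3)] If $x,y\in\mathbb R_+^r$ are nonincreasing and $\sum_{i\le k}x_i\le\sum_{i\le k}y_i$ for all $k\le r$, then $\Phi(x)\le\Phi(y)$.
\end{itemize}
For $g\sim N(0,1)$, the usual lower bound on the Mills ratio gives
\begin{equation}\label{eq:tail}
\P(|g|>x)\ge e^{-2x^2},\qquad x\ge1 .
\end{equation}
A random variable is \emph{symmetric unimodal} if, apart from a possible atom at zero, it has an even density that is nonincreasing on $(0,\infty)$. The entries in \eqref{eq:model} have this property.

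We now define the rate. Call a set $S$ of lines \emph{$t$-admissible} if
$$\sum_{e\in L\cap U(S)}\E(Z_e^2\wedge t^2)\le t^2\qquad\text{for every line }L.$$
For $t>0$, put
\begin{equation}\label{eq:nu}
\nu(t)=\min_{S\ t\text{-admissible}}\Big\{|S|+\sum_{e\in U(S)}\P(|Z_e|>t)\Big\}.
\end{equation}
Thus we remove lines until none is typically long, and then add the expected number of large entries that remain. The function $\nu$ is bounded and nonincreasing. For large $t$ the empty set is admissible, so $\nu$ tends to zero, and it is integrable when the entries are. With $\sup\emptyset=0$, set
\begin{equation}\label{eq:tau}
\theta(\kappa)=\sup\{t>0:\nu(t)\ge\kappa\},\qquad \tau_k=\int_{k-1}^k\theta(\kappa)\,d\kappa,\qquad T_k=\sum_{i\le k}\tau_i=\int_0^\infty k\wedge\nu(t)\,dt .
\end{equation}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We first state the hidden signal bound, whose proof occupies Section \ref{sec:hidden}. We then bound the singular values of $\Z$ in three lemmas and deduce Theorem \ref{th:main}.

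\begin{Theorem}[A hidden signal bound]\label{th:hidden}
Let $c_0=10^{-6}$, and suppose $\Z$ has independent symmetric unimodal entries. Let $0<t\le\bar t$ and $\kappa>0$ satisfy $\nu(t)\ge\kappa$ and $\nu(\bar t)\le c_0\kappa$, and put $k=\lceil\kappa\rceil$. Then there is a random matrix $\A$, independent of $\Z$ and with the same law as $-\A$, such that
$$\rank(\A)\le k,\qquad \E\rank(\A)\le\kappa,\qquad \E\|\A\|_F^2\le\kappa\bar t^{\,2},$$
and every estimator $\check\A=\check\A(\A+\Z)$ satisfies
\begin{equation}\label{eq:hidden}
\E\big[k\wedge N(\check\A-\A,\,c_0t)\big]\ge c_0\kappa .
\end{equation}
\end{Theorem}

Values $\kappa<1$ are allowed. They account for rare large outliers, which can dominate the expected loss. The bound on $\E\|\A\|_F^2$ is needed only in Section \ref{sec:approx}.

The first lemma counts the large singular values of a Gaussian matrix. Its moment estimate \eqref{eq:moment} is of the type proved in \cite{BvH}. We derive it with creation and annihilation operators, an approach developed systematically in \cite{BKNPW}.

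\begin{Lemma}\label{lm:gauss}
Let $G_{ij}=b_{ij}g_{ij}$, where the $b_{ij}\ge0$ are deterministic and every line of $(b_{ij})$ has length at most $1$. Then
$$\E N(\G,9)\le8\sum_e\P(|G_e|>1).$$
\end{Lemma}
\begin{proof}
We first show that if all $b_{ij}\le\beta$, where $0<\beta\le1$, and $h=\lceil\beta^{-2}\rceil$, then
\begin{equation}\label{eq:moment}
\E\big[(\G\G^\top)^h\big]_{ii}\le8^h .
\end{equation}
Let $|\cdot|$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of the Gaussian $L^2$ space, for scalar or vector functions. The derivative $\partial_e$ with respect to $g_e$ has adjoint $\partial_e^*=g_e-\partial_e$, and $\partial_e\partial_{e'}^*=\partial_{e'}^*\partial_e+\one_{\{e=e'\}}$. The Hermite expansion shows that $\sum_e|\partial_ef|^2\le d|f|^2$ for every polynomial $f$ of degree at most $d$.

For a vector $f=(f_j)$ of such polynomials, write $\G f=\mathcal Uf+\mathcal Vf$, where $(\mathcal Uf)_i=\sum_jb_{ij}\partial_{ij}^*f_j$ and $(\mathcal Vf)_i=\sum_jb_{ij}\partial_{ij}f_j$. Then
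\begin{align*}
|\mathcal Uf|^2&=\sum_{i,j}b_{ij}^2|f_j|^2+\sum_{i,j,l}b_{ij}b_{il}\langle\partial_{il}f_j,\partial_{ij}f_l\rangle\\
&\le|f|^2+\beta^2\sum_{i,j,l}|\partial_{il}f_j|^2\le(1+d\beta^2)|f|^2 .
\end{align*}
The operator $\mathcal V$ does not raise degrees, and it is the adjoint of the operator $\mathcal U$ built from the transposed profile. It therefore obeys the same bound. Hence $|\G f|^2\le8|f|^2$ when $d\le h-1$, and likewise for $\G^\top$. Applying $\G^\top,\G,\G^\top,\dots$ to the $i$th coordinate vector, $h$ times in all, gives \eqref{eq:moment}.

Now let $\beta_L=\max_{e\in L}b_e$, and delete all lines one by one in nonincreasing order of $\beta_L$. Let $\X$ and $\X'$ be the matrices just before and just after the deletion of $L$, and put $\delta_L(x)=N(\X,x)-N(\X',x)$. Then $\delta_L\ge0$ by (F1), and $\sum_L\delta_L(x)=N(\G,x)$. Lines with $\beta_L=0$ contribute nothing.

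Suppose that $L$ is row $i$; columns are treated by transposing. Let $h=\lceil\beta_L^{-2}\rceil$. Since $\delta_L\ge0$,
$$2h\,8^{2h-1}\int_8^\infty\delta_L\le\int_0^\infty2hx^{2h-1}\delta_L(x)\,dx=\|\X\|_{2h}^{2h}-\|\X'\|_{2h}^{2h}\le h\big[(\X\X^\top)^h\big]_{ii}.$$
The last step is the tangent inequality at $\X^\top\X$ for the convex function $\operatorname{tr}(\M^h)$ on positive semidefinite matrices. By the order of deletion, all entries of $\X$ have standard deviation at most $\beta_L$. So \eqref{eq:moment} and \eqref{eq:tail} give
$$\E\int_8^\infty\delta_L\le4\cdot8^{-h}\le4e^{-2/\beta_L^2}\le4\sum_{e\in L}\P(|G_e|>1).$$
Sum over $L$. Each position lies on two lines, and $N(\G,9)\le\int_8^\infty N(\G,x)\,dx$, so the lemma follows.
\end{proof}

\begin{Lemma}\label{lm:count}
Under \eqref{eq:model}, $\E N(\Z,27t)\le18\,\nu(t)$ for all $t>0$.
\end{Lemma}
\begin{proof}
Rescale so that $t=1$, and put $p_e=\P(|Z_e|>1)$. By (F1) we may delete an optimal admissible set. It then suffices to prove $\E N(\Z,27)\le18\sum_ep_e$ when the empty set is admissible.

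We claim that every line $L$ satisfies
\begin{equation}\label{eq:scale}
\P\Big(\sum_{e\in L}s_e^2>9\Big)\le5\sum_{e\in L}p_e .
\end{equation}
First, $\P(s_e>1)\le4p_e$, because $\P(|g|>1)>1/4$. Next let $Y_e=s_e^2\one_{\{s_e\le1\}}$. Since $Z_e^2\wedge1\ge Y_e(g_e^2\wedge1)$ and $\E(g^2\wedge1)>1/2$, admissibility gives $\sum_{e\in L}\E Y_e\le2$.

Suppose that $\sum_{L}Y_e>9$ and that the largest term is $Y_e=y\in(0,1]$. Then the sum of $Y_{e'}\one_{\{Y_{e'}\le y\}}$ over $e'\in L\setminus\{e\}$ exceeds $8$. Condition on $Y_e=y$ and apply Chernoff's bound with parameter $1/y$, using $e^x\le1+2x$ on $[0,1]$. The probability that this sum exceeds $8$ is at most
$$e^{(4-8)/y}\le\P(\sqrt y\,|g|>1),$$
by \eqref{eq:tail}. Averaging over $y$ and summing over $e$ gives $\P(\sum_LY_e>9)\le\sum_Lp_e$. This proves \eqref{eq:scale}.

Delete the lines with $\sum_Ls_e^2>9$. Their expected number is at most $10\sum_ep_e$. Conditionally on the scales, apply Lemma \ref{lm:gauss} to one third of the remaining matrix. After averaging, this contributes at most $8\sum_ep_e$.
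\end{proof}

\begin{Lemma}\label{lm:kyfan}
Under \eqref{eq:model}, there is a random variable $\Lambda$ with $\E\Lambda\le C$ such that $\|\Z\|_{(k)}\le\Lambda T_k$ for all $k$.
\end{Lemma}
\begin{proof}
We begin with a variance bound. Let $F(u)=\int_2^3N(\Z,u\sqrt x)\,dx$, so that $N(\Z,2u)\le F(u)\le N(\Z,u)$. We claim that
\begin{equation}\label{eq:var}
\Var F(u)\le6\,\E N(\Z,u).
\end{equation}
By scaling, take $u=1$. Write $F=F(1)$, and let $F_i$ be the same quantity with row $i$ deleted. Let $\M=\Z\Z^\top$ have eigenvalues $\lambda_l$ and orthonormal eigenvectors $(u_{il})_i$. The inertia formula for a Schur complement shows that $F-F_i$ is the Lebesgue measure of the set of $x\in[2,3]$ with
$$\big[(\M-x\I)^{-1}\big]_{ii}=\sum_l\frac{u_{il}^2}{\lambda_l-x}>0 .$$
Put $\omega_i=\sum_{\lambda_l>1}u_{il}^2$, so that $\sum_i\omega_i=N(\Z,1)$. If $\omega_i\le1/2$, the terms with $\lambda_l\le1$ sum to at most $-1/6$, so the other terms must sum to more than $1/6$. Boole's identity \cite{Loomis} states that for $a_l\ge0$ and $y>0$, the set $\{x:\sum_la_l/(\lambda_l-x)>y\}$ has measure $\sum_la_l/y$. Thus $0\le F-F_i\le1\wedge6\omega_i$. This bound is trivial when $\omega_i>1/2$. The rows are independent, so the Efron--Stein inequality $\Var F\le\sum_i\E(F-F_i)^2$ yields \eqref{eq:var}.

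Let $Q(t)=(N(\Z,54t)-18\nu(t))_+$. Lemma \ref{lm:count} and \eqref{eq:var} with $u=27t$ give
$$\E Q(t)\le18\big(\nu(t)\wedge\sqrt{\nu(t)}\big).$$
We also have $k\wedge N(\Z,54t)\le18(k\wedge\nu(t))+Q(t)\one_{\{\nu(t)\le k\}}$, and therefore
$$\|\Z\|_{(k)}\le54\Big(18T_k+\int_{\{\nu\le k\}}Q\Big).$$
We may assume $T_1>0$, since otherwise $\Z=0$ by Lemma \ref{lm:count}. Let $I_0=\{\nu\le1\}$ and $I_j=\{2^{j-1}<\nu\le2^j\}$ for $j\ge1$. If $j\ge1$ and $I_j$ meets $\{\nu\le k\}$, then $T_k\ge2^{j-1}|I_j|$, where $|I_j|$ is the length of $I_j$. Omitting intervals of length zero, we can take
$$\Lambda=54\Big(18+\frac1{T_1}\int_{I_0}Q+\sum_{j\ge1}\frac1{2^{j-1}|I_j|}\int_{I_j}Q\Big).$$
Its mean is at most $54\cdot18\,(2+\sum_{j\ge1}2^{1-j/2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
The deterministic upper bound is a simple variant of \eqref{eq:LHZ}. The Eckart--Young--Mirsky theorem gives $\|\widehat\A-\A\|_{(k)}\le\|\widehat\A-\B\|_{(k)}+\|\Z\|_{(k)}\le2\|\Z\|_{(k)}$. Since $\rank(\widehat\A-\A)\le2r$, (F3) implies
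\begin{equation}\label{eq:det}
\tn{\widehat\A-\A}\le2\tn{(\widehat\A-\A)_{\max(r)}}\le4\tn{\Z_{\max(r)}}.
\end{equation}
By Lemma \ref{lm:kyfan} and (F3), $\E\tn{\Z_{\max(r)}}\le C\,\Phi(\tau_1,\dots,\tau_r)$. It remains to prove
\begin{equation}\label{eq:lower}
\cR_r\ge c\,\Phi(\tau_1,\dots,\tau_r).
\end{equation}

For $j\ge1$, put
$$\kappa_j=2^{-j}r/4,\qquad k_j=\lceil\kappa_j\rceil,\qquad t_j=\theta(\kappa_j)/2,\qquad \bar t_j=2\theta(c_0\kappa_j).$$
If $t_j>0$, let $\A_j$ be the signal given by Theorem \ref{th:hidden} for $(t_j,\bar t_j,\kappa_j)$. Otherwise let $\A_j=0$. Take the $\A_j$ independent and set $\A=\sum_j\A_j$. Since $\sum_j\E\rank(\A_j)\le r/4$, almost surely only finitely many terms are nonzero.

Fix an estimator with finite maximal risk, and let $\bDelta=(\check\A-\A)\one_{\{\rank(\A)\le r\}}$. The maximal risk is at least $\E\tn{\bDelta}$.

Fix $j$ with $t_j>0$ and condition on $(\A_l)_{l\ne j}$. Then $\check\A-\sum_{l\ne j}\A_l$ is an estimator of $\A_j$ from $\A_j+\Z$. With probability at least $1/2$ we have $\sum_{l\ne j}\rank(\A_l)\le r/2$. In that case $\rank(\A)\le\lfloor r/2\rfloor+k_j\le r$, whatever the value of $\A_j$. Hence \eqref{eq:hidden} gives
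\begin{equation}\label{eq:level}
\E\big[k_j\wedge N(\bDelta,c_0t_j)\big]\ge c_0\kappa_j/2 .
\end{equation}

Given $1\le k\le r$ and $t>0$ with $\nu(t)>0$, let $j$ be the first index with $\kappa_j\le k\wedge\nu(t)$. Then $\kappa_j\ge(k\wedge\nu(t))/8$, $k_j\le k$ and $t\le2t_j$. By \eqref{eq:level},
\begin{equation}\label{eq:alllevels}
\E\big[k\wedge N(\bDelta,c_0t/2)\big]\ge\frac{c_0}{16}\,\big(k\wedge\nu(t)\big).
\end{equation}
Integrating over $t$ shows that $\sum_{i\le k}\E\sigma_i(\bDelta)\ge c_0^2T_k/32$ for every $k\le r$. Jensen's inequality and (F3) now give
$$\E\tn{\bDelta}\ge\Phi\big(\E\sigma_1(\bDelta),\dots,\E\sigma_r(\bDelta)\big)\ge\frac{c_0^2}{32}\,\Phi(\tau_1,\dots,\tau_r).$$
This proves \eqref{eq:lower}.
\end{proof}

\subsection{Proof of Theorem \ref{th:hidden}}\label{sec:hidden}

A large Frobenius error could be concentrated in one singular direction. To force many large singular values, we must spread the signal over both rows and columns. The next lemma selects where to place it.

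\begin{Lemma}\label{lm:pack}
For every nonnegative array $(x_e)$, there are an array $0\le w_e\le x_e$ and a set $S$ of lines with the following properties. Every line sum of $w$ is at most $1/16$, with equality on the lines of $S$. Moreover, $w_e=x_e$ on $U(S)$, and $|S|\le32\sum_ew_e$.
\end{Lemma}
\begin{proof}
Maximize $\sum_ew_e$ over arrays $0\le w\le x$ with line sums at most $1/16$, and let $S$ consist of the lines where equality holds. An uncovered $w_e<x_e$ could be increased, which contradicts maximality. Each position lies on two lines, so $|S|/16\le2\sum_ew_e$.
\end{proof}

The following lemma shows that a spike can pass for a noise outlier. Sparse priors of this kind are classical for Gaussian sequences \cite{DJHS}. Here the height of the spike is drawn from the tail of the noise itself.

\begin{Lemma}\label{lm:spike}
Let $X$ be symmetric unimodal, let $p=\P(1<|X|\le\bar t)$, and let $0<\gamma\le p\wedge\frac12$. There is a symmetric random variable $a$, independent of $X$, with $|a|\le\bar t$ and $\P(a\ne0)=\gamma$, such that every estimator satisfies
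$$\P\big(|\check a(a+X)-a|>1/2\big)\ge\gamma/16 .$$
\end{Lemma}
\begin{proof}
Let $W$ have the law of $X$ conditioned on $1<|X|\le\bar t$, and let $\xi$ be Bernoulli with mean $\gamma$. Take $W,\xi,X$ independent and set $a=\xi W$. Let $f$ be the density of $X$ away from zero. Then $W$ has density at most $f/p$.

The event $WX\le0$ has probability at least $1/2$, and on it $|W+X|\le\max\{|W|,|X|\}$. For a Borel set $E$, conditioning on $X$ and using the monotonicity of $f$ gives
$$\P(W+X\in E,\ WX\le0,\ |X|\le|W|)\le\frac1p\,\E\int_Ef(y-X)\one_{\{|y-X|\ge|y|\}}\,dy\le\frac{\P(X\in E)}p .$$
Conditioning on $W$ instead bounds the part with $|X|>|W|$ by $\P(X\in E)$. Hence
$$\P(W+X\in E)\le\frac12+\frac2p\,\P(X\in E).$$

By conditioning on its auxiliary randomness, we may take $\check a$ deterministic. Let $E=\{y:|\check a(y)|>1/2\}$. If $\P(X\in E)\ge p/8$, the case $\xi=0$ gives error probability at least $(1-\gamma)p/8\ge\gamma/16$. Otherwise $\P(W+X\notin E)\ge1/4$. Since $|W|>1$, the case $\xi=1$ then gives error probability at least $\gamma/4$.
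\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hidden}]
Rescale so that $t=1$, and put $\gamma=\kappa/100$.

\medskip\noindent\emph{Step 1: a dichotomy.}
Apply Lemma \ref{lm:pack} to $p_e=\P(|Z_e|>1)$, obtaining an array $\pi$ and a set $S_1$. Apply it again to
$$v_e=\E[Z_e^2;|Z_e|\le1]\,\one_{\{e\in U(S_1)\}},$$
obtaining $w$ and $S_2$. On $U(S_1\cup S_2)$ we have $\E(Z_e^2\wedge1)=\pi_e+w_e$, so $S_1\cup S_2$ is $1$-admissible. Thus
$$\kappa\le\nu(1)\le|S_1|+|S_2|+\sum_e\pi_e\le33\sum_e\pi_e+|S_2|.$$
It follows that $\sum_e\pi_e\ge2\gamma$ or $|S_2|\ge2\gamma$.

\medskip\noindent\emph{Step 2: reduction to two posterior draws.}
In each case we construct a symmetric prior $\A$ with independent \emph{blocks}, which are either entries or rows. The expected number of nonzero blocks will be at most $\gamma$, and $\E\|\A\|_F^2\le\gamma\bar t^{\,2}$.

Given $\B=\A+\Z$, let $\A'$ be a conditionally independent copy of $\A$, and put $\D=\A-\A'$. The posterior factorizes over blocks, so the blocks of the pair $(\A,\A')$ are independent. Call a block \emph{active} if it is nonzero in $\A$ or in $\A'$, and let $K$ be the number of active blocks. Then $\E K\le2\gamma$, and $\A,\A',\D$ have rank at most $K$. For any fixed block, Markov's inequality gives
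\begin{equation}\label{eq:others}
\P(\text{at least $k$ other blocks are active})\le2\gamma/k\le1/2 .
\end{equation}
We will prove that
\begin{equation}\label{eq:goal}
\E\big[N(\D,1/20);K\le k\big]\ge\gamma/5000 .
\end{equation}

This suffices. Indeed, on $\{K\le k\}$, (F2) implies
$$N(\D,1/20)\le k\wedge N(\check\A-\A,1/40)+k\wedge N(\check\A-\A',1/40).$$
The pairs $(\check\A,\A)$ and $(\check\A,\A')$ have the same law. Therefore
$$\E\big[k\wedge N(\check\A-\A,1/40);\rank(\A)\le k\big]\ge\gamma/10^4=c_0\kappa,$$
and the signal $\A\one_{\{\rank(\A)\le k\}}$ has all the properties claimed.

\medskip\noindent\emph{Step 3: spikes.}
Suppose $\sum_e\pi_e\ge2\gamma$. Put $\bar p_e=\P(|Z_e|>\bar t)$, and let $S$ attain the minimum defining $\nu(\bar t)$. Then
$$\sum_e\pi_e\wedge\bar p_e\le\frac{|S|}{16}+\sum_{e\in U(S)}\bar p_e\le\nu(\bar t)\le\gamma .$$
We can therefore choose $0\le\gamma_e\le(\pi_e-\bar p_e)_+$ with $\sum_e\gamma_e=\gamma$. These numbers have line sums at most $1/16$, and $\gamma_e\le\P(1<|Z_e|\le\bar t)$. Draw the entries $A_e$ independently from Lemma \ref{lm:spike} with $X=Z_e$ and parameter $\gamma_e$, taking $A_e=0$ if $\gamma_e=0$.

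The variable $A'_e$ is a randomized estimator of $A_e$ from $B_e$, so $\P(|D_e|>1/2)\ge\gamma_e/16$. The probability that another entry in the row or column of $e$ is active is at most $1/4$. By \eqref{eq:others} and independence, the following three events hold together with probability at least $\gamma_e/64$: $|D_e|>1/2$; all other entries of $\D$ in its row and column vanish; and $K\le k$. Each such isolated entry contributes its own singular value $|D_e|$. Summing over $e$ proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: dense rows.}
Suppose $|S_2|\ge2\gamma$. After transposing if necessary, $S_2$ contains at least $\gamma$ rows. Choose $\gamma_i\in[0,1]$, supported on these rows, with $\sum_i\gamma_i=\gamma$. Let $\widetilde\Z$ be a copy of $\Z$, and let $\xi_i$ and $\xi_{ij}$ be Bernoulli with means $\gamma_i$ and $w_{ij}/v_{ij}$, where $0/0=0$. Take all of these independent of each other and of $\Z$, and define
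$$A_{ij}=\xi_i\,\xi_{ij}\,\widetilde Z_{ij}\one_{\{|\widetilde Z_{ij}|\le1\}}.$$
Write $a_i$ and $d_i$ for the rows of $\A$ and $\D$. We have $\E A_{ij}^2=\gamma_iw_{ij}$ and $\E\|a_i\|^4\le\gamma_i(16^{-2}+16^{-1})$. Since $\E D_{ij}^2=2\,\E\Var(A_{ij}\mid\B)$, it follows that
\begin{equation}\label{eq:dupper}
\E D_{ij}^2\le2\gamma_iw_{ij},\qquad \E\|d_i\|^4\le16\,\E\|a_i\|^4\le\tfrac{17}{16}\gamma_i .
\end{equation}

To bound the posterior variance from below, fix $(i,j)$ with $\gamma_iw_{ij}>0$. Reveal all the Bernoulli variables and the indicators of $|Z_{ij}|\le1$ and $|\widetilde Z_{ij}|\le1$. This can only decrease the expected conditional variance, and it makes the other entries of $\B$ irrelevant. Consider the event that $\xi_i=\xi_{ij}=1$ and both indicators equal $1$. On this event $A_{ij}$ and $Z_{ij}$ are conditionally i.i.d.\ and centered, with variance $v_{ij}/(1-p_{ij})$. The best estimate of $A_{ij}$ is then $B_{ij}/2$, and its mean squared error is half that variance. The event has probability $\gamma_i(w_{ij}/v_{ij})(1-p_{ij})^2$. Also $p_{ij}\le1/16$, because $(i,j)\in U(S_1)$. Hence
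$$\E D_{ij}^2\ge\tfrac{15}{16}\gamma_iw_{ij},\qquad\text{and so}\qquad\E\|d_i\|^2\ge\gamma_i/20 .$$
By \eqref{eq:others} and the independence of the rows,
\begin{equation}\label{eq:second}
\E\big[\|\D\|_F^2;K\le k\big]\ge\gamma/40 .
\end{equation}

The laws of the prior and of the noise are invariant under changing the sign of any entry. The same is therefore true of $\D$, so distinct coordinates of $d_i$ are uncorrelated. By \eqref{eq:dupper} and the bound on the line sums of $w$,
\begin{equation}\label{eq:fourth}
\E\|\D\|_4^4=\sum_i\E\|d_i\|^4+\sum_{i\ne l}\sum_j\E D_{ij}^2\,\E D_{lj}^2\le\frac{17}{16}\gamma+\frac\gamma{64}\le2\gamma .
\end{equation}
Splitting the singular values at $1/20$ gives
$$\|\D\|_F^2\le K/400+N(\D,1/20)^{1/2}\,\|\D\|_4^2 .$$
Take expectations on $\{K\le k\}$, and use \eqref{eq:second}, \eqref{eq:fourth} and the Cauchy--Schwarz inequality. We obtain
$$\frac\gamma{40}\le\frac\gamma{200}+\Big(2\gamma\,\E\big[N(\D,1/20);K\le k\big]\Big)^{1/2},$$
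which is \eqref{eq:goal}.
\end{proof}

Two features of the argument are worth recording. First, the prior in the proof of Theorem \ref{th:main} depends only on $r$ and the noise law. One prior thus certifies the rate in all unitarily invariant norms. Second, the lower bound \eqref{eq:lower} holds for all independent, integrable, symmetric unimodal entries. The mixture assumption is used only to bound the singular values of $\Z$ from above.

\section{Explicit Rates and Examples}\label{sec:rates}

For Schatten norms with $q\ge2$, the optimization in \eqref{eq:nu} is unnecessary. Let $\ell_1\ge\ell_2\ge\cdots$ be the expected lengths of the $m+n$ lines of $\Z$. Let $z_1\ge z_2\ge\cdots$ be the absolute values of its entries, in decreasing order.

\begin{Corollary}\label{cor:explicit}
Under \eqref{eq:model}, for Schatten-$q$ loss with $2\le q\le\infty$,
$$\cR_r\asymp\Big(\sum_{k\le r}\ell_k^q\Big)^{1/q}+\Big(\sum_{k\le r}(\E z_k)^q\Big)^{1/q},$$
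with maxima in place of the sums when $q=\infty$.
\end{Corollary}
\begin{proof}
Since $q\ge2$, the $\ell_q$ norm of the lengths of any $r$ rows is at most $\|\Z_{\max(r)}\|_q$. To see this, compare the diagonal of their Gram matrix with its eigenvalues. The same holds for columns, and the $r$ largest entries lie in at most $r$ rows. By Jensen's inequality, the right side of the corollary is at most $3\,\E\|\Z_{\max(r)}\|_q$.

Conversely, fix a line $L$ and let $V=\sum_{e\in L}(Z_e^2\wedge t^2)/t^2$. If $\E V>1$, then $\E V^2\le2(\E V)^2$, and H\"older's inequality gives $\E\sqrt V\ge(\E V)^{3/2}(\E V^2)^{-1/2}>1/2$. So the lines of expected length greater than $t/2$ form a $t$-admissible set, and
$$\nu(t)\le\#\{k:\ell_k>t/2\}+\E H(t),\qquad H(t)=\#\{k:z_k>t\}.$$
As $H=H(t)$ is a sum of independent indicators,
$$\E(k\wedge H)\ge k\big(1-\E e^{-H/k}\big)\ge k\big(1-e^{-\E H/(2k)}\big)\ge(k\wedge\E H)/4 .$$
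Integration over $t$ gives $T_k\le\sum_{i\le k}(2\ell_i+4\,\E z_i)$. Now apply (F3) and Theorem \ref{th:main}.
\end{proof}

\begin{Example}
Let $m=n$. Suppose that every line of $\Z$ has $d\ge1$ standard Gaussian entries at fixed positions, all independent, and zeros elsewhere. Then $\ell_k\asymp\sqrt d$ and $1+\E z_k\asymp\sqrt{\log(end/k)}$. In Frobenius norm,
$$\cR_r\asymp\sqrt{r\,\big(d+\log(en/r)\big)} .$$
The logarithm is unavoidable even when the noisy positions are known.
\end{Example}

\begin{Example}
Let $m=n$, and let the entries be i.i.d.\ Student variables with $\alpha>2$ degrees of freedom. With constants depending on $\alpha$, we have $\ell_k\asymp\sqrt n$ and $\E z_k\asymp(n^2/k)^{1/\alpha}$ for $k\le n$. Thus, for $2\le q<\infty$,
$$\cR_r\asymp r^{1/q}\sqrt n+n^{2/\alpha}\Big(\sum_{k\le r}k^{-q/\alpha}\Big)^{1/q}.$$
If $q=\alpha<4$ and $r\le n^{2-\alpha/2}$, the rate is $n^{2/\alpha}(1+\log r)^{1/\alpha}$. The logarithmic growth in $r$ that appears for a designed spectrum in \cite[Example 1]{LHZ} is therefore the true minimax behavior under a standard noise law.
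\end{Example}

The next two examples show that \eqref{eq:main} fails for general dependent Gaussian noise and for general independent symmetric noise.

\begin{Example}
Let $\Z=g\I_n$ with $g\sim N(0,1)$ and $n>2r$. Then $g$ is the only number $x$ with $\rank(\B-x\I_n)\le r$. Hence $\cR_r=0$, although $\E\tn{\Z_{\max(r)}}>0$.
\end{Example}

\begin{Example}
Let $r=1$, and let $\Z$ be an $n$-by-$n$ diagonal matrix with independent entries. Each $Z_{ii}$ is a random sign with probability $1/n$, and equals $g_i/n^2$ otherwise. Then $\E\|\Z\|\ge1-1/e$.

The off-diagonal entries of $\A$ are observed exactly. If $A_{jl}\ne0$ for some distinct $j,l$ other than $i$, recover $A_{ii}$ as $A_{il}A_{ji}/A_{jl}$. Otherwise estimate it by $B_{ii}\one_{\{|B_{ii}|\ne1\}}$. Recovery is exact when $\A$ has at least three nonzero diagonal entries. In the remaining case, a sign can cause an error only at the at most two indices with $A_{ii}\ne0$, and that error is at most $2$. So in spectral norm, $\cR_1\le4/n+\E\max_i|g_i|/n^2\le5/n$.
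\end{Example}

\section{Approximately Low-Rank Matrices}\label{sec:approx}

Theorem \ref{th:hidden} also controls the size of the hidden signals. This allows us to replace the rank constraint by a Schatten ball, for instance a nuclear norm ball. On a bounded class, very rare outliers may contribute much more to $\E\|\Z\|$ than to the minimax risk. We exclude this by assuming that, for some $\Gamma\ge1$,
\begin{equation}\label{eq:median}
\P\big(\|\Z\|>\E\|\Z\|/\Gamma\big)\ge1/2 .
\end{equation}
The mean and the median of the norm of a centered Gaussian vector are comparable \cite[Section 3.1]{LT}. Hence every nonzero Gaussian variance profile satisfies \eqref{eq:median} with a universal $\Gamma$.

\begin{Theorem}\label{th:ball}
There are universal constants $c,C,C_1>0$ with the following property. Suppose $\Z$ satisfies \eqref{eq:model} and \eqref{eq:median}. Let $1\le p\le2$, $p\le q\le\infty$ and $R\ge C_1\E\|\Z\|$. Let $r\le m\wedge n$ be the largest integer with $C_1\E\|\Z_{\max(r)}\|_p\le R$. Then
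$$\frac c\Gamma\,\E\|\Z_{\max(r)}\|_q\le\inf_{\check\A}\sup_{\|\A\|_p\le R}\E\|\check\A-\A\|_q\le\sup_{\|\A\|_p\le R}\E\|\B_{\max(r)}-\A\|_q\le C\,\E\|\Z_{\max(r)}\|_q .$$
\end{Theorem}
\begin{proof}
For the upper bound, regard $\A-\A_{\max(r)}$ as part of the noise in \eqref{eq:det}. Since $\|(\cdot)_{\max(r)}\|_q$ is a norm \cite[Lemma 2]{LHZ},
$$\|\B_{\max(r)}-\A\|_q\le4\|\Z_{\max(r)}\|_q+5\|\A-\A_{\max(r)}\|_q .$$
The last term vanishes if $r=m\wedge n$. Otherwise, the bound $\sigma_r(\A)\le Rr^{-1/p}$ and the maximality of $r$ give
$$\|\A-\A_{\max(r)}\|_q\le r^{1/q-1/p}R\le2C_1r^{1/q-1/p}\,\E\|\Z_{\max(r)}\|_p\le2C_1\E\|\Z_{\max(r)}\|_q .$$

For the lower bound, take the signals $\A_j$ from the proof of Theorem \ref{th:main}, but keep only the indices in $J=\{j:\kappa_j\ge1/288\}$. By H\"older's inequality,
$$\E\|\A_j\|_p^p\le\big(\E\rank(\A_j)\big)^{1-p/2}\big(\E\|\A_j\|_F^2\big)^{p/2}\le\kappa_j\bar t_j^{\,p}.$$
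For $1\le p\le2$, the Clarkson--McCarthy inequality \cite{McC} states that $\|\X+\Y\|_p^p+\|\X-\Y\|_p^p\le2\|\X\|_p^p+2\|\Y\|_p^p$. The $\A_j$ are independent and symmetric. So for every $J'\subseteq J$,
$$\E\Big\|\sum_{j\in J'}\A_j\Big\|_p^p\le\sum_{j\in J}\kappa_j\bar t_j^{\,p}\le\frac8{c_0}\int_{c_0/576}^r\theta(\kappa)^p\,d\kappa\overset{(a)}\le C\sum_{k\le r}\tau_k^p\overset{(b)}\le C'(R/C_1)^p .$$
Step (a) uses $\theta(\kappa)\le\tau_1/\kappa$ for $\kappa\le1$ and $\theta(\kappa)\le\tau_k$ for $\kappa\ge k$. Step (b) uses Theorem \ref{th:main}, and $C'$ does not depend on $C_1$. Choose $C_1$ so large that each of these sums has Schatten-$p$ norm above $R/2$ with probability at most $c_0/576$.

Let $\A=\sum_{j\in J}\A_j$ and $\bDelta=(\check\A-\A)\one_{\{\|\A\|_p\le R\}}$. For $j\in J$ we have $k_j\le288\kappa_j$. Restricting the expectation in \eqref{eq:hidden} to $\{\|\A_j\|_p\le R/2\}$ therefore loses at most $c_0\kappa_j/2$. The sum of the other signals has norm at most $R/2$ with probability at least $1/2$. Conditioning on them as before, we obtain \eqref{eq:level} for $j\in J$ with $t_j>0$, with half the constant.

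Put $\theta_*=\theta(1/36)$. For $t<\theta_*$, the index used to prove \eqref{eq:alllevels} belongs to $J$. Hence, for $k\le r$,
$$\E\|\bDelta\|_{(k)}\ge c\,T_k^*,\qquad T_k^*=\int_0^{\theta_*}k\wedge\nu(t)\,dt .$$
Lemma \ref{lm:count} and \eqref{eq:median} give $\theta_*\ge\E\|\Z\|/(27\Gamma)$, and Theorem \ref{th:main} gives $\E\|\Z\|\ge c\tau_1$. Thus $T_k^*\ge\theta_*/36\ge c\tau_1/\Gamma$. Since $\nu(t)<1$ for $t>\theta_*$, we get $T_k\le T_k^*+\tau_1\le C\,\Gamma\,T_k^*$. Jensen's inequality, (F3) and Theorem \ref{th:main} complete the proof.
\end{proof}

\section{Discussions}\label{sec:disc}

The matrix $\Z_{\max(r)}$ appears in \cite{LHZ} as a bound on the error of one algorithm and as a budget for an adversary. Theorem \ref{th:main} shows that its expected norm is the statistical difficulty of the problem for each individual law in \eqref{eq:model}. The truncated SVD attains this rate in all unitarily invariant norms while knowing only the rank bound $r$. We have not tried to optimize the constants, and the one in our lower bound is very small.

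These results are consistent with the known benefits of whitening and entrywise denoising. Our signals may be supported on few entries or few lines, so they need not be incoherent. Under \eqref{eq:model}, any improvement on the SVD by more than a constant factor in worst-case risk must come from a further assumption on the signal. Finding the minimax rate for incoherent signals under each fixed noise law is a natural next problem.

Two other questions remain. The lower bound \eqref{eq:lower} holds for all independent, integrable, symmetric unimodal entries, but we do not determine the rate in that generality. Theorem \ref{th:ball} is limited to $p\le2$ because our construction controls the Frobenius norm of the hidden signal. Treating general constraints on the singular values would call for a construction that controls its spectral norm.

\end{document}
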